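\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{Convergence of DAS-DEIM after a Change of Coordinates:\\ Two Sensors Suffice for Generic Analytic Systems\\ of Dimension at Least Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data assimilated sparse DEIM (DAS-DEIM) estimates an $m$-dimensional state from $n$ sensors by inserting the observations into the $m-n$ equations for the unobserved coordinates. Whether it converges depends on how those coordinates are chosen. We consider real analytic systems whose trajectories stay in a compact subset of the span of the modes. Under observability and nondegeneracy conditions, we prove that a smooth change of the unobserved coordinates makes DAS-DEIM converge at any prescribed exponential rate, from every initial guess in a prescribed compact set. The change can be uniformly as close to the identity as we wish. The conditions hold for an open and dense set of systems whenever $n\geq2$ and $m-n\geq2$. This extends Luenberger's theorem on observers of order $m-n$ to generic analytic dynamics. For $n=1$, we give an open set of systems on which every change of coordinates fails. Our convergence theorem is an existence result and gives no useful bound on the derivatives of the new coordinates.
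\end{abstract}

\section{Introduction}\label{sec:intro}
A simple way to estimate the state of a dynamical system is to discard the equations for the measured variables and feed the measurements into the remaining ones. Farazmand~\cite{F} arrived at an estimator of this kind by extending the discrete empirical interpolation method (DEIM)~\cite{CS} to the case of $n$ sensors and $m>n$ modes. The data then leave a kernel vector with $m-n$ coordinates undetermined. The DAS-DEIM algorithm of~\cite{F} evolves these coordinates by a \emph{kernel ODE}, which is autonomous, has only $m-n$ unknowns and never differentiates the data.

Convergence is proved in~\cite{F} under a contraction hypothesis, and the question of when the method converges in general is left open. Observability is not enough, as the kernel ODE of an observable linear system can be unstable. For linear systems, however, only the coordinates are at fault. Luenberger's reduced-order observer~\cite{L1,L2} is the kernel ODE written after a linear change of the unobserved variables, and it can be made to converge at any rate.

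We ask whether the same is true for nonlinear systems, including chaotic ones, and for initial guesses far from the truth. The answer depends on the number of sensors. Our results are as follows.
\begin{enumerate}
\item Convergence. For analytic systems satisfying Assumption~\ref{ass:main}, DAS-DEIM converges at any prescribed exponential rate after a uniformly small change of the kernel coordinates (Theorem~\ref{thm:main}). The true states range over a compact forward invariant set in the span of the modes, and the guesses over a prescribed compact set.
\item Two sensors suffice. The assumption holds for an open and dense set of systems if $n\geq2$ and $m-n\geq2$, whatever the dimension of the attractor or the number of unstable directions (Theorem~\ref{thm:generic}).
\item One sensor does not. For $n=1$ and every $m\geq2$, there is an open set of systems, most of them observable, for which DAS-DEIM fails in all coordinates (Theorem~\ref{thm:one}).
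\end{enumerate}

The reason for the difference is geometric. A change of coordinates has no effect on an estimate which predicts the rate of change of the observations correctly. With one sensor, such estimates form a hypersurface, which can trap a wrong guess forever. With two sensors they typically form a set of codimension two, and the estimate can be steered past it. Our main tool, Theorem~\ref{thm:realize}, shows that a change of coordinates alone can do the steering, even when the desired steering depends on high derivatives of the data.

\subsection{Related work}
Inserting data into a subsystem is the synchronization scheme of Pecora and Carroll~\cite{PC}. Its convergence in the given coordinates is known in cases where dissipation controls the unobserved variables, for example for the two-dimensional Navier--Stokes equations with enough observed Fourier modes~\cite{OT}.

General nonlinear observers that tolerate large initial errors use more variables than the system itself. Generic high-gain observers work in dimension $2m+1$~\cite{GK}. The nonlinear Luenberger observers introduced locally in~\cite{KK} converge globally with $m+1$ complex variables per sensor~\cite{AP}, or $2m+1$ real ones~\cite{BABS}; see~\cite{PABBP} for nonlinear filters. We use $m-n$ variables in total.

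The closest results concern observers of order $m-n$. Karagiannis, Carnevale and Astolfi~\cite{KCA} reduce their design to a partial differential equation with a stability requirement. Yi, Wang and Manchester~\cite{YWM} search for contracting coordinates by convex optimization, under sufficient conditions which reduce to detectability for linear systems. Sanfelice and Praly obtain a locally convergent reduced-order observer from differential detectability~\cite{SP2}. For large initial errors they need a metric satisfying an additional geodesic condition~\cite{SP3}. To our knowledge, it was not known whether suitable coordinates exist for typical systems.

Several of our techniques have precedents. Producing a drift by fast oscillations is standard in geometric control~\cite{SL}. Shaping its dependence on an unknown parameter with noncommuting pulses is the idea of ensemble control~\cite{LK,ABS}. Uniformly small perturbations with large derivatives are familiar from convex integration~\cite{G}. The dimension count in section~\ref{sec:blind}, and the passage there from measurable to analytic controls, are modeled on the theory of systems with more outputs than inputs~\cite{GK}. We use polynomial perturbations as in~\cite{SYC}.

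\subsection{Outline}
Section~\ref{sec:prelim} gives the set-up and states the main theorem. Section~\ref{sec:virtual} introduces auxiliary estimators that may use the true state, and section~\ref{sec:realize} converts them into changes of coordinates. Convergence is proved in section~\ref{sec:conv}. Section~\ref{sec:sensors} treats the number of sensors, and section~\ref{sec:conc} concludes.

\section{Preliminaries and set-up}\label{sec:prelim}
\subsection{The kernel ODE}
Consider $\dot u=f(u)$, with $f:\RR^N\to\RR^N$ real analytic, and observations $y=S^\top u\in\RR^n$, where $S$ is a selection matrix. Let $\Phi\in\RR^{N\times m}$ have orthonormal columns and let $S^\top\Phi$ have rank $n<m$. Put $k=m-n$, and let the columns of $Z\in\RR^{m\times k}$ be an orthonormal basis of the null space of $S^\top\Phi$. Each $u$ in the range of $\Phi$ has a unique representation
\begin{equation}\label{eq:sdeim}
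u=\Phi(S^\top\Phi)^+y+\Phi Z\xi,\qquad (y,\xi)\in\RR^n\times\RR^k .
\end{equation}
In these coordinates the projected vector field is $F=(g,p)$, where
\[
g(y,\xi)=S^\top\Phi\Phi^\top f(u),\qquad p(y,\xi)=Z^\top\Phi^\top f(u).
\]

As in the convergence theorem of~\cite{F}, we take the true trajectories to lie in the range of $\Phi$. This is automatic if $m=N$. More precisely, they lie in a compact forward invariant subset $K$ of that range, which we regard as a subset of $\RR^m$. The true state $x=(y,\hat\xi)$ then solves $\dot x=F(x)$. DAS-DEIM solves the kernel ODE
\begin{equation}\label{eq:kernel}
\dot\xi=p(y(t),\xi)
\end{equation}
and forms the estimate $\tilde u$ from $(y,\xi)$ by~\eqref{eq:sdeim}. Its error is $\|\tilde u-u\|=\|\xi-\hat\xi\|$. We use the following notation throughout.

\begin{center}
\begin{tabular}{|c|l|}\hline
$x=(y,\hat\xi)\in K$ & true state\\ \hline
$E=\xi-\hat\xi$ & estimation error\\ \hline
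$e=\dot y-g(y,\xi)$ & innovation, which is $O(\|E\|)$ on bounded sets\\ \hline
$Y_l=(y,\dot y,\dots,y^{(l)})$ & derivatives of the data, regarded as functions of $x$\\ \hline
$\chi:\RR\to[0,1]$ & smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$\\ \hline
\end{tabular}
\end{center}
When their arguments are omitted, $g$ and $p$ are evaluated at the estimate $(y,\xi)$.

\subsection{Changes of kernel coordinates}
\begin{defn}
A \emph{change of kernel coordinates} is a $C^\infty$ map $T:\RR^m\to\RR^k$ such that $H(y,\xi)=(y,T(y,\xi))$ is a diffeomorphism of $\RR^m$. Its \emph{size} is $\sup\|T(y,\xi)-\xi\|$.
\end{defn}
Sizes are subadditive under composition. \emph{DAS-DEIM in the coordinates $T$} is~\eqref{eq:kernel} for the transformed system:
\begin{equation}\label{eq:new}
\dot\zeta=(T_y\,g+T_\xi\,p)\circ H^{-1}(y(t),\zeta),\qquad (y,\xi)=H^{-1}(y,\zeta).
\end{equation}
This equation still has $m-n$ unknowns and does not contain $\dot y$. It minimizes $\|DH\,[(\dot y,\dot\xi)-F(y,\xi)]\|$ over $\dot\xi$. Thus the only change to the least squares derivation in~\cite{F} is a state-dependent weight.

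By the chain rule, \eqref{eq:new} is equivalent to
\begin{equation}\label{eq:gain}
\dot\xi=p+L_T(y,\xi)\,e,\qquad L_T=-T_\xi^{-1}T_y .
\end{equation}
For $n\geq2$, most matrix functions are not of the form $L_T$, because $L_T$ satisfies the Frobenius integrability conditions.

\subsection{Assumptions and main result}
Fix an open ball $\Omega\subset\RR^k$, centered at the origin, such that $K\subset\RR^n\times\Omega$. It may be arbitrarily large.

\begin{ass}\label{ass:main}\leavevmode
\begin{enumerate}
\item[(A1)] If $(y,\hat\xi)\in K$ and $\xi\in\Omega\setminus\{\hat\xi\}$, the trajectories of $F$ through $(y,\hat\xi)$ and $(y,\xi)$ do not have identical observations near $t=0$.
\item[(A2)] Along a trajectory in $K$, the only solution of $\dot E=p_\xi(x(t))E$ with $g_\xi(x(t))E\equiv0$ is $E\equiv0$.
\item[(A3)] $K$ contains finitely many equilibria.
\item[(A4)] Along each trajectory in $K$, for almost every $t$, no level set of $g(y(t),\cdot):\Omega\to\RR^n$ contains a smooth submanifold of dimension $k-1$.
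\end{enumerate}
\end{ass}
Conditions (A1) and (A2) say that the system and its linearization are observable. By (A1), a trajectory in $K$ with constant observations is an equilibrium, and distinct equilibria have distinct readings. Condition (A4) holds, for instance, if $g_\xi$ has rank at least two everywhere. It requires $n\geq2$ and $k\geq2$.

\begin{thm}[Convergence in suitable coordinates]\label{thm:main}
Let $F$ be real analytic and let Assumption~\ref{ass:main} hold. For every compact $B\subset\Omega$ and all $\lambda,\eps>0$, there are a change of kernel coordinates $T$ of size at most $\eps$ and a constant $C$ such that DAS-DEIM in the coordinates $T$ satisfies
\[
\|\tilde u(t)-u(t)\|\leq C\exp(-\lambda t)\,\|\tilde u(0)-u(0)\|,\qquad t\geq0,
\]
for every true state $x(0)\in K$ and every guess $\xi(0)\in B$.
\end{thm}
In sections~\ref{sec:virtual}--\ref{sec:conv}, the hypotheses of this theorem are in force and $\lambda$ is fixed.

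\section{Virtual estimators}\label{sec:virtual}
\subsection{Approximation and convergence}
A \emph{virtual estimator} is an equation $\dot\xi=G(x(t),\xi)$, with $G$ smooth and $G(x,\hat\xi)=p(x)$ for $x\in K$. It may use the true state, and it serves only as a step in the proof. A \emph{domain} is a pair $\cB\subset\cO\subset K\times\RR^k$, where $\cO$ is bounded and relatively open, and $\cB$ is compact and contains $\{\|E\|\leq\rho\}$ for some $\rho>0$.

\begin{defn}
$G$ is \emph{good} on a domain if there are $C$ and $\mu>\lambda$ such that all solutions starting in $\cB$ stay in one compact subset of $\cO$ and satisfy $\|E(t)\|\leq C\exp(-\mu t)\|E(0)\|$.

A virtual estimator $\tilde G$ \emph{$\eps$-emulates} $G$ if every solution of $\dot\xi=\tilde G$ that stays in $\cO$ on $[0,t]$, with $t\leq1$, satisfies
\[
\Big\|\int_0^t(\tilde G-G)(x,\xi)\,dt'\Big\|\leq\eps\max_{[0,t]}\|E\| .
\]
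\end{defn}
Goodness is invariant under changes of kernel coordinates if the domain is transported along. Emulation holds, in particular, if $\|\tilde G-G\|\leq D(x)\|E\|$ on $\cO$ and $\int_0^1D(x(t))\,dt\leq\eps$ for all $x(0)\in K$.

\begin{lem}\label{lem:robust}
If $G$ is good, there is $\eps>0$ such that every $\tilde G$ which $\eps$-emulates $G$ is good on the same domain.
\end{lem}
\begin{proof}
Take $\mu'\in(\lambda,\mu)$. Choose $t_*$ with $2C\exp(-\mu t_*)\leq\exp(-\mu't_*)$ and $\exp(-\mu't_*)\max_{\cB}\|E\|\leq\rho$. Let $E$ and $\tilde E$ be the two errors from the same point of $\cB$. While the second solution stays in $\cO$ and $t\leq t_*$, Gr\"onwall's inequality gives
\[
\max_{[0,t]}\|\tilde E-E\|\leq C'\eps\max_{[0,t]}\|\tilde E\| .
\]
Here $C'$ depends only on $t_*$ and the Lipschitz constant of $G$. For small $\eps$ the left side is therefore at most $2CC'\eps\|E(0)\|$. Hence the second solution stays in a fixed compact subset of $\cO$ up to time $t_*$, and $\|\tilde E(t_*)\|\leq\exp(-\mu't_*)\|E(0)\|$. It is then back in $\cB$, and we iterate.
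\end{proof}

\subsection{Using the data as a clock}
The next two lemmas concern only the true trajectories. They remain valid after changes of coordinates that are smooth but not analytic.

\begin{lem}\label{lem:thin}
Let $\psi$ and $D\geq0$ be continuous on $K$, with $\psi$ analytic in time along trajectories. Suppose that $D$ vanishes on every trajectory on which $\psi$ vanishes identically. Then
\[
\lim_{a\to0}\ \sup_{x(0)\in K}\int_0^1D(x(t))\,\mathbf 1_{\{|\psi(x(t))|\leq a\}}\,dt=0 .
\]
\end{lem}
\begin{proof}
Bound the indicator by $\max(0,2-|\psi|/a)$. The resulting integrals are continuous in $x(0)$. They decrease to zero as $a\downarrow0$, since a nonzero analytic function has isolated zeros. Dini's theorem gives uniformity.
\end{proof}

Fix $l\geq0$ and write $Y=Y_l$. A \emph{clock} is a polynomial $\phi$ such that $s(t)=\phi(Y(t))$ is nonconstant on each trajectory in $K$ other than the equilibria. Its \emph{rate} is $v=\dot s=d\phi(Y)\dot Y$.

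\begin{lem}\label{lem:clock}
Almost every polynomial of degree at most $m+1$ is a clock. For each clock there is $M$ such that, along any trajectory in $K$, the interval $[0,1]$ splits into at most $M$ intervals on which both $s$ and $|v|$ are monotone.
\end{lem}
\begin{proof}
Along a nonstationary trajectory, $Y$ takes distinct values at some rational times $t_0,\dots,t_{m+1}\geq0$. Fix these times and consider the open set of $x(0)\in\RR^m$ for which the values are defined and distinct. By polynomial interpolation, the equations $\phi(Y(t_j))=\phi(Y(t_0))$ are $m+1$ independent linear conditions on $\phi$. The pairs $(x(0),\phi)$ satisfying them form a manifold of dimension smaller than that of the space of polynomials. Its projection has measure zero. A countable union over the times proves the first claim.

For the second, let $\psi$ be $v$ or $\dot v$, and let $\psi_j$ be its $j$th derivative along the flow. In the original coordinates these are analytic functions of $x$. Rings of analytic germs are Noetherian, so near each point some $\psi_j$ lies in the ideal generated by its predecessors. By differentiation, so do all later ones. Compactness gives $\nu$ and $C$ with $|\psi_\nu|\leq C\sum_{j<\nu}|\psi_j|$ on $K$.

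Suppose $\psi$ has $\nu$ zeros in a time interval of length $\ell<\min(1,1/(C\nu))$. On that interval, Rolle's theorem gives $\max|\psi_j|\leq\ell\max|\psi_\nu|$ for $j<\nu$, and so $\psi\equiv0$. Thus each of $v$ and $\dot v$ either vanishes identically or has a bounded number of zeros in $[0,1]$.
\end{proof}

\begin{lem}\label{lem:ridge}
Let $W(Y,\xi,q)$ be a polynomial in $q\in\RR^{\dim Y}$ without constant term, whose coefficients are smooth and supported in a compact set $\mathcal C$. Then there are finitely many clocks $\phi_j$ such that
\[
W=\sum_jw_j\big(Y,\xi,d\phi_j(Y)q\big),
\]
where each $w_j$ is a polynomial in its last argument without constant term, with smooth coefficients supported in $\mathcal C$. If $Y=y$ and $g\neq0$ on $\mathcal C$, we can arrange that $d\phi_j\,g\neq0$ on the supports of the coefficients of $w_j$.
\end{lem}
\begin{proof}
The $i$th powers of the linear forms in any nonempty open set span the homogeneous polynomials of degree $i$. At a point of $\mathcal C$, choose finitely many forms with this spanning property for all $i\leq\deg W$. In the second case, choose them not to vanish on $g$. Approximate the forms by clocks. The differentials of these clocks have the same properties near the point, which gives a smooth local decomposition. Now use a partition of unity.
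\end{proof}

\section{Replacing feedback by a change of coordinates}\label{sec:realize}
We first replace a single term that depends on the rate of one clock. The replacement acts through short pulses whenever the clock crosses one of a set of closely spaced levels. The pulses are confined to small cells, so they do little harm when the clock stops or turns around.

\subsection{Pulses}
\begin{lem}\label{lem:cells}
There are smooth periodic vector fields $X_0,X_1,D_0,D_1$ on $\RR$, with $X_0+X_1=1$, such that the following holds for $\iota=0,1$. The fields $X_\iota,D_\iota$ vanish outside a periodic family of bounded open intervals, called cells, which are separated by gaps of positive length. Each cell has a coordinate $\varrho$, ranging over $\RR$, in which $X_\iota=\partial_\varrho$ and $D_\iota=\varrho\,\partial_\varrho$.
\end{lem}
\begin{proof}
On $(0,1)$ let $h(\sigma)=\exp(1/(1-\sigma))-\exp(1/\sigma)$ and $\varrho=\sinh h$. The fields $\partial_\varrho$ and $\varrho\,\partial_\varrho$ have coefficients $1/(h'\cosh h)$ and $\tanh h/h'$. These extend smoothly by zero, because $1/h'$ is flat at both ends and $1/\cosh h$ and $\tanh h$ have bounded derivatives of every order. Summing their translates by $\frac23\iota+\frac43\mathbb Z$ defines $X_\iota$ and $D_\iota$. The field $X_0+X_1$ is positive and periodic, so a reparametrization of the line makes it equal to one.
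\end{proof}

The cells have the following useful property. Following $D_\iota$ for time $-a$, then $X_\iota$ for time $c$, then $D_\iota$ for time $a$, gives the flow of $X_\iota$ for time $c\exp(a)$.

\begin{lem}[Pulse lemma]\label{lem:pulse}
Fix a domain, a virtual estimator $G_0$ and a clock $\phi(Y)$ with rate $v$. Let $G=G_0+w(Y,\xi,v)$, where $w$ is smooth, compactly supported, and zero for $|v|\leq v_0$, with $v_0>0$. Let $\mathcal C$ be the projection of the support of $w$ to the variables $(Y,\xi)$, and let $\eps>0$.
\begin{enumerate}
\item[(a)] Suppose $(Y(x),\hat\xi)\notin\mathcal C$ for all $x\in K$. Then there is a smooth $\tilde w(Y,\xi)$, supported within $\eps$ of $\mathcal C$, such that $G_0+\tilde w$ is a virtual estimator that $\eps$-emulates $G$.
\item[(b)] Suppose $Y=y$, the predicted rate $\gamma=d\phi(y)g(y,\xi)$ is nonzero on $\mathcal C$, and $w=0$ whenever $v=\gamma$. Then there is a change of kernel coordinates $T$, of size at most $\eps$, such that $G_0+L_Te$ $\eps$-emulates $G$.
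\end{enumerate}
\end{lem}
\begin{proof}
Fix a cutoff $\vartheta(Y,\xi)$ that equals one on $\mathcal C$. Take it supported within $\eps/2$ of $\mathcal C$, and so close to $\mathcal C$ that the hypothesis on $\mathcal C$ also holds on its support. We choose small parameters $\kappa,\eta,\delta$, in this order. Constants $C,c>0$ are independent of all three, and $C_\kappa$ may depend on $\kappa$. The symbol $o(1)$ refers to $\delta\to0$ with $\kappa,\eta$ fixed, uniformly over solutions.

\emph{Step 1: the profile.} Put $b=1/v$ in case (a) and $b=1-\gamma/v$ in case (b). Thus $vb$ stands for $1$ or for $v-\gamma$. We can write
\[
w=vb\;\omega(Y,\xi,b)
\]
with $\omega$ smooth and zero for $(Y,\xi)\notin\mathcal C$. In case (a), $\omega=w(Y,\xi,1/b)$, which vanishes near $b=0$. In case (b), $\omega$ is the smooth function $w/(v-\gamma)$ evaluated at $v=\gamma/(1-b)$, and it vanishes near $b=1$.

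If $|v|\geq\kappa^2$, then $|b|\leq C\kappa^{-2}$ on $\cO$. Bernstein approximation in the variable $\exp(b)$ gives
\[
\omega_\kappa=\sum_{j=0}^Jc_j(Y,\xi)\exp(jb),\qquad\|\omega_\kappa-\omega\|\leq\kappa^3\quad\text{for }|b|\leq C\kappa^{-2},
\]
with smooth coefficients $c_j\in\RR^k$ supported in $\mathcal C$. In case (b) we subtract the small value at $b=1$ from $c_0$, so that we also have
\begin{equation}\label{eq:closed}
\omega_\kappa(y,\xi,1)=0 .
\end{equation}

\emph{Step 2: the pulse sequence.} Let $\beta\geq0$ be a smooth function of integral one supported in $(0,1)$. We define a vector field $\Pi(\tau,Y,\xi)$ on $\RR^k$ for $0\leq\tau\leq\tau_*=6k(J+1)$. It consists of $2k$ consecutive blocks, indexed by $i\in\{1,\dots,k\}$ and $\iota\in\{0,1\}$. Block $(i,\iota)$ has three consecutive unit intervals for each $j=0,\dots,J$. On them, only the $i$th component of $\Pi$ is nonzero, and it equals $\eta\beta(\tau-\lfloor\tau\rfloor)$ times
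\[
-j\vartheta\,D_\iota(\xi_i/\eta),\qquad\kappa\,c_{j,i}\,X_\iota(\xi_i/\eta),\qquad j\vartheta\,D_\iota(\xi_i/\eta),
\]
respectively. In $\vartheta$ and $c_{j,i}$, the variable $\xi_i$ is replaced by the center of its rescaled cell. The gaps between cells make $\Pi$ smooth.

Freeze $Y$ and $b$ and solve $d\xi/d\tau=b\Pi$. The coefficients $\vartheta,c_{j,i}$ are constant during a block, and $\vartheta=1$ wherever some $c_j\neq0$. Hence block $(i,\iota)$ moves $\xi_i/\eta$ by the flow of $X_\iota$ for time
\begin{equation}\label{eq:theta}
\theta_i=\kappa\,b\,\omega_{\kappa,i}(Y,\xi,b),
\end{equation}
again evaluated at the cell center. Traversing the block backwards gives time $-\theta_i$.

\emph{Step 3: the new estimator.} Choose levels with spacing $\Delta=\kappa\eta$ that avoid the finitely many values of $s$ at equilibria. At a level $s_0$, define the slab $s_0\leq\phi(Y)\leq s_0+\tau_*\delta$, and set $\tau=(\phi(Y)-s_0)/\delta$ on it. Set $\Pi=0$ off the slabs. By Lemma~\ref{lem:thin}, the time spent in slabs during $[0,1]$ is $o(1)$.

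In case (a), put $\tilde w=\delta^{-1}\Pi$. For small $\eta$ it has the required support and vanishes when $E=0$.

In case (b), let $\Psi(\tau,y,\cdot)$ be the flow of $d\xi/d\tau=\Pi(\tau,y,\xi)$ from time $0$. By~\eqref{eq:closed} and~\eqref{eq:theta}, it is the identity at the end of each block. Define $T(y,\cdot)=\Psi(\tau,y,\cdot)^{-1}$ on the slabs and $T(y,\xi)=\xi$ elsewhere. This is a change of kernel coordinates of size at most $C\eta$, and
\[
L_T=\delta^{-1}\Pi\,d\phi+\Psi_y(\tau,y,T).
\]
The last term is supported in the slabs and bounded independently of $\delta$. Also $d\phi\,e=v-\gamma$.

In both cases, the new estimator therefore has the form
\begin{equation}\label{eq:pulsed}
\dot\xi=G_0+\delta^{-1}vb\,\Pi+R .
\end{equation}
Here $R$ vanishes off the slabs, and $\|R\|/\|E\|$ is bounded independently of $\delta$. Fix a solution that stays in $\cO$ on $[0,t]$, $t\leq1$, and let $\cE=\max_{[0,t]}\|E\|\leq C$. The integral of $R$ is $o(1)\cE$. It remains to prove that
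\begin{equation}\label{eq:goal}
\Big\|\int_0^t\big(\delta^{-1}vb\,\Pi-w\big)\,dt'\Big\|\leq\big(C\kappa+C_\kappa\eta+o(1)\big)\cE .
\end{equation}
In case (a) we may assume $\cE\geq c$, since otherwise the integrand vanishes. Then, in both cases, $|vb|+\|w\|\leq C\cE$.

Take $\kappa^2<v_0$. Subdivide the intervals of Lemma~\ref{lem:clock} at $|v|=\kappa^2$ and at $|v|=v_0$. This splits $[0,t]$ into at most $3M$ intervals. On each of them $s$ is monotone, so each slab is visited at most once. We call the integral of $\delta^{-1}vb\,\Pi$ over a visit its \emph{kick}.

\emph{Step 4: intervals with $|v|\leq\kappa^2$.} During block $(i,\iota)$, the coordinate $\xi_i$ cannot cross a gap. Indeed, the gap has width $c\eta$, only $G_0+R$ acts there, and the available time is $o(1)$. So every kick has norm at most $C\eta$, regardless of $J$ and the $c_j$. In case (b), a nonzero kick requires $|\gamma|\geq c$ at some time in the interval. For small $\kappa$ this gives $|v-\gamma|\geq c/2$, which bounds $\cE$ from below. Thus each kick is at most $C\eta\cE$ in both cases.

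At most $\kappa^2/\Delta+2$ slabs are visited, so the kicks sum to at most $C(\kappa+\eta)\cE$. On these intervals $w=0$.

\emph{Step 5: intervals with $|v|\geq\kappa^2$.} Here $|b|\leq C\kappa^{-2}\cE$, and we can use $\tau$ as the time variable during a visit. The kick is $\int b\,\Pi\,d\tau$. It is at most $C_\kappa\eta\cE$, as is any part of it. This disposes of the incomplete crossings, of which there are at most two per interval.

Since $G_0-p(x)=O(\|E\|)$, it also follows that, during a visit, $E$ varies by at most $(C_\kappa\eta+o(1))\cE$ and $(x,\xi)$ varies by at most $C_\kappa\eta+o(1)$. In case (b), both $b$ and $w$ are smooth functions of $(x,\xi)$ that vanish at $E=0$, so each is a smooth matrix function times $E$. Hence
\begin{equation}\label{eq:osc}
\operatorname{osc}b+\operatorname{osc}w\leq(C_\kappa\eta+o(1))\cE
\end{equation}
during a visit. In case (a) this holds because $\cE\geq c$. The same argument gives~\eqref{eq:osc} over the time between entries into consecutive slabs, which is at most $\Delta/\kappa^2$.

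Consider a complete crossing. Compare its kick with the displacement under $d\xi/d\tau=b\Pi$, with $b$ and $Y$ frozen at their entry values. We have $\|\Pi\|\leq C_\kappa\eta$, and $\Pi$ has Lipschitz constant at most $C_\kappa$ in $(Y,\xi)$. The change in $Y$ and the motion due to $G_0+R$ are $o(1)$. By Gr\"onwall's inequality, the two differ by at most
\[
C_\kappa\big(\eta\operatorname{osc}b+o(1)\max|b|\big)\leq(C_\kappa\eta^2+o(1))\cE .
\]

The frozen displacement is determined by~\eqref{eq:theta}. All the cell centers involved lie within $C\eta$ of the entry point. With $w$ and $v$ evaluated at entry, this gives
\[
\theta_i=\kappa w_i/v+O\big((\kappa^2+C_\kappa\eta)\cE\big).
\]
Since $w=0$ for $|v|\leq v_0$, we get $|\theta_i|\leq C\kappa\cE$ for small $\eta$. The flows of $X_0$ and $X_1$ for time $\theta$ compose, in either order, to a displacement $\theta+O(\theta^2)$. Therefore the kick equals
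\begin{equation}\label{eq:kick}
\frac{\Delta}{|v|}\,w+O\big((\kappa\Delta+C_\kappa\eta^2+o(1))\cE\big),
\end{equation}
for either direction of crossing.

There are at most $C/\Delta$ crossings, so the errors in~\eqref{eq:kick} sum to at most the right side of~\eqref{eq:goal}. The time between consecutive entries is $\Delta/|v|+O(C_\kappa\Delta^2)$. By~\eqref{eq:osc}, the main terms form a Riemann sum that differs from $\int w\,dt'$ by at most $(C_\kappa\eta+o(1))\cE$. This includes the two end pieces, of length at most $C_\kappa\Delta$. We have proved~\eqref{eq:goal}, and we now choose $\kappa$, then $\eta$, then $\delta$ small.
\end{proof}

\subsection{Removing all derivatives of the data}
\begin{thm}[Realization]\label{thm:realize}
Let $G=p+W(Y_l,\xi)$ be good on a domain, where $l\geq1$ and $W$ is smooth. Suppose that, for some $r>0$, $W$ vanishes whenever $\|g\|\leq r$. Suppose also that $W$ vanishes whenever $e=0$ if $l=1$, and whenever $\|e\|\leq r$ if $l\geq2$. Then there are changes of kernel coordinates $T$, of arbitrarily small size, such that $p+L_Te$ is good on the same domain.
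\end{thm}
\begin{proof}
We make finitely many modifications in succession. Each is chosen, by Lemma~\ref{lem:robust}, accurate enough to preserve goodness. We may cut off $W$ outside the values attained on $\cO$, so we take it compactly supported.

\emph{Step 1: reduction to $l=1$.} Let $l\geq2$ and $Y=Y_{l-1}$. Regard $W$ as a function of $(Y,\xi,\dot Y)$, and note that $e$ is a function of $(Y,\xi)$. Approximate $W$ uniformly by Bernstein polynomials in $\dot Y$. Their coefficients are supported in $\{\|g\|\geq r,\ \|e\|\geq r\}$. There $\|E\|$ is bounded below, so a uniformly small change is a small multiple of $\|E\|$.

By Lemma~\ref{lem:ridge}, the approximation has the form $W_0(Y,\xi)+\sum_jw_j(Y,\xi,v_j)$, where $v_j$ is the rate of a clock and $w_j=0$ at $v_j=0$. Cut off $w_j$ near $v_j=0$, which is a uniformly small change, and beyond the attained values of $v_j$. Apply Lemma~\ref{lem:pulse}(a) to one term at a time, including all other terms in $G_0$. The result depends only on $(Y_{l-1},\xi)$, and its correction to $p$ vanishes if $\|g\|\leq r/2$ or $\|e\|\leq r/2$. By induction we may assume $l=1$.

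\emph{Step 2: equilibria.} For each equilibrium, with reading $y_*$, define
\[
L_*(\xi)=-W(y_*,0,\xi)\,g(y_*,\xi)^\top/\|g(y_*,\xi)\|^2 .
\]
This is smooth and compactly supported, and it vanishes if $\|g(y_*,\xi)\|\leq r$. Let
\[
T(y,\xi)=\xi-\sum_{y_*}\big(1-\chi(\|y-y_*\|/a)\big)L_*(\xi)(y-y_*).
\]
For small $a$ this is a change of kernel coordinates of size $O(a)$. It satisfies $L_T(y_*,\xi)=L_*(\xi)$, and $L_T=0$ where $\|g\|\leq r/2$.

Pass to the coordinates $T$ and keep the same notation. The correction to the new $p$ is $T_\xi(W-L_Te)$, which we again call $W$. It vanishes for $e=0$ and for $\|g\|\leq r/2$. It now also vanishes, for all $\xi$, when the true state is an equilibrium. Hence $\|W\|\leq D(x)\|E\|$, where $D(x)=\sup_\xi\|W_\xi\|$ is continuous and zero at equilibria. By Lemma~\ref{lem:thin}, with $\psi=\|y-y_*\|^2$, we may cut off $W$ in a small neighborhood of each $y_*$.

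\emph{Step 3: the first derivative.} Taylor's formula in $\dot y$ gives $W=Ae$, with a smooth matrix $A(y,\xi,e)$. Its support in $(y,\xi)$ is compact and avoids both $\{g=0\}$ and the readings $y_*$. Approximate $A$ by Bernstein polynomials in $e$, and apply Lemma~\ref{lem:ridge} with $q=e$. We obtain a good estimator
\[
p+\sum_jw_j(y,\xi,v_j).
\]
Here $w_j$ vanishes at $v_j=\gamma_j=d\phi_j\,g$ and near each $y_*$, and $\gamma_j\neq0$ on its support. Only equilibria have $v_j\equiv0$. So Lemma~\ref{lem:thin}, with $\psi=v_j$, lets us cut off $w_j$ near $v_j=0$. We also cut it off beyond the attained values of $v_j$.

Lemma~\ref{lem:pulse}(b) now replaces $w_1$ by $L_Te$. In the coordinates $T$, this term is absorbed into $p$, and the remaining terms become $T_\xi w_j$. They still satisfy the hypotheses of Lemma~\ref{lem:pulse}(b), since $v_j$ and $\gamma_j$ do not depend on the kernel coordinates. We repeat until no term is left, and compose the changes of coordinates.
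\end{proof}

\section{Convergence of DAS-DEIM}\label{sec:conv}
We apply Theorem~\ref{thm:realize} twice, first for small errors and then for large ones.

\subsection{Small initial errors}
\begin{lem}\label{lem:local}
There are changes of kernel coordinates $T$, of arbitrarily small size, such that $p+L_Te$ is good on some domain.
\end{lem}
\begin{proof}
Write $A=p_\xi(x)$ and $\Gamma=g_\xi(x)$. Call a continuous matrix function $L$ \emph{stabilizing} if, for some $t_*$, the propagator of
\begin{equation}\label{eq:lin}
\dot E=(A-L\Gamma)(x(t))\,E
\end{equation}
over $[0,t_*]$ has norm less than $\exp(-\lambda t_*)$ for all $x(0)\in K$. This property survives changes of $L$ whose norms have uniformly small integrals over unit time intervals.

We start with the classical Gramian gain. The set $\mathcal A$ of points whose whole backward orbit lies in $K$ is compact and invariant, and it attracts $K$ uniformly. Fix $\mu>\lambda$, and let $U(t)$ be the propagator of $\dot E=AE$ along the orbit of $x\in\mathcal A$. By (A2) and analyticity,
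\[
Q(x)=\int_{-1}^0\exp(2\mu t)\,U(t)^\top(\Gamma^\top\Gamma)(x(t))\,U(t)\,dt
\]
is positive definite. Differentiation along the flow gives $\dot Q+A^\top Q+QA\leq\Gamma^\top\Gamma-2\mu Q$. With $L=Q^{-1}\Gamma^\top$, the form $E^\top QE$ therefore decays at rate at least $2\mu$ along~\eqref{eq:lin}. Since $\mathcal A$ attracts $K$, any continuous extension of $L$ is stabilizing, and so is a close smooth approximation.

Next use the coordinates $\xi-h(y)$, where $h$ is smooth and uniformly small, and $Dh(y_*)=L(x_*)$ at each equilibrium $x_*$. They replace $L$ by $L-Dh$ and leave~\eqref{eq:lin} unchanged. So we may assume that $L$ vanishes at equilibria. By Lemma~\ref{lem:thin}, with $\psi=\|g(x)\|^2$, the gain $\chi(\|g\|/r)L$ is stabilizing for small $r$.

The estimator $p+\chi(\|g\|/r)L(y,\xi)e$ has the corresponding equation~\eqref{eq:lin} as its linearization. It is therefore good on a domain with $\cB=\{\|E\|\leq\rho\}$, for small $\rho$. Apply Theorem~\ref{thm:realize}.
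\end{proof}

\subsection{Passing the blind set}\label{sec:blind}
Theorem~\ref{thm:realize} requires the feedback to vanish on the \emph{blind set}
\[
\cN=\{(x,\xi):\ \xi\in\Omega,\ \ g(y,\xi)=g(x)\ \text{ or }\ g(y,\xi)=0\}.
\]
We show that a generic pull toward the truth cannot get stuck there. This subsection only needs $F$ to be analytic for $\xi\in\Omega$ and $y$ near the readings of $K$.

An analytic set is a countable union of analytic submanifolds~\cite{BM}. On a connected analytic manifold, the points where an analytic map has less than its maximal rank form a proper analytic subset. By induction on dimension, $\cN$ is a countable union of analytic submanifolds, called \emph{strata}, on each of which the projection to $x$ has constant rank. A stratum is \emph{thin} if the fibers of this projection have dimension at most $k-2$. By (A4), along any trajectory in $K$ and for almost every $t$, only thin strata lie over $x(t)$.

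A \emph{thin arc} is an analytic arc $(x(t),\xi(t))$ in a thin stratum with $\dot x=F(x)$, $x(0)\in K$ and $E\neq0$.

\begin{lem}\label{lem:generic}
Let $\nu\geq m+k$ and $\Lambda\in\RR$.
\begin{enumerate}
\item[(i)] For almost every polynomial map $T(y,\xi)\in\RR^k$ of degree at most $\nu$, no thin arc with $\dot y\not\equiv0$ satisfies $T_y\dot y+T_\xi(\dot\xi-p)=0$.
\item[(ii)] For almost every polynomial map $P(x,\xi)\in\RR^k$ of degree at most $\nu$, no thin arc satisfies
\begin{equation}\label{eq:slide}
\dot\xi=p+a(t)\,d(x,\xi),\qquad d=-\Lambda E+\|E\|^2P,
\end{equation}
with $a$ analytic and nowhere zero.
\end{enumerate}
\end{lem}
\begin{proof}
By the rank theorem, a thin stratum is covered by countably many charts in which its smooth curves have the form $\xi(t)=\sigma(x(t),z(t))$. Here $\sigma$ is a fixed smooth map and $z(t)\in\RR^{k-2}$ is smooth. At a given time, the $\nu$-jet of a thin arc and the $(\nu-1)$-jet of $a$ are thus smooth functions of
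\[
m+(\nu+1)(k-2)+\nu<\nu k
\]
parameters.

For fixed jets, either equation and its first $\nu-1$ derivatives impose $\nu k$ affine conditions on the polynomial. In (i), these are independent wherever $\dot y\neq0$. To see this, vary $T$ by polynomials in one coordinate $y_i$ with $\dot y_i\neq0$. In (ii), they are independent wherever $(\dot x,\dot\xi)\neq0$, for the same reason and because $a\|E\|^2\neq0$. So the pairs of parameters and polynomials that satisfy the conditions form a manifold of dimension smaller than that of the space of polynomials. Its projection has measure zero.

Only constant arcs in (ii) remain. For these, $x$ is one of finitely many equilibria. The equation $p+ad=0$ imposes $k$ independent conditions on $P$, while $(z,a)$ has only $k-1$ components. The same conclusion follows.
\end{proof}

\begin{lem}\label{lem:noslide}
Let $P$ satisfy the conclusion of Lemma~\ref{lem:generic}(ii). Assume that
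\begin{equation}\label{eq:Z}
\begin{gathered}
\text{no solution of \eqref{eq:kernel} with $x\in K$, $\xi\in\Omega$ and $E\neq0$}\\
\text{has $g(y,\xi)\equiv0$ on a time interval.}
\end{gathered}
\end{equation}
Let $\xi(t)\in\Omega$ be a Lipschitz solution of~\eqref{eq:slide}, with $a$ bounded and measurable, $x(0)\in K$ and $E(t)\neq0$. Then $(x(t),\xi(t))\notin\cN$ for almost every $t$.
\end{lem}
\begin{proof}
The path $q=(x,\xi)$ solves $\dot q=V_0+aV_1$, where $V_0=(F(x),p)$ and $V_1=(0,d)$ are analytic. We use the fact that a Lipschitz path is tangent to a submanifold at almost every time it spends there.

Suppose first that $q\in\cN$ and $a=0$ on a set of times of positive measure. Then one of the functions $\psi=e$ or $\psi=g(y,\xi)$ vanishes on a subset of positive measure. Differentiating repeatedly at density points gives $V_0^j\psi=0$ for all $j$, at almost every such time. By analyticity, $\psi$ vanishes along the orbit of $V_0$ through the corresponding point. If $\psi=e$, then $(y,\xi)$ along this orbit is a second trajectory of $F$ with the same observations, contrary to (A1). If $\psi=g$, we contradict~\eqref{eq:Z}.

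Suppose next that $q\in\cN$ and $a\neq0$ on a set $I$ of positive measure. Some thin stratum contains $q(t)$ for a subset of $I$ of positive measure. Among the connected analytic submanifolds of that stratum with this property, take one of least dimension. Call it $\Sigma$, and call the subset of times $I'$. By minimality, an analytic function on $\Sigma$ that vanishes at $q(t)$ for a subset of $I'$ of positive measure vanishes identically.

Let $N_0,N_1$ be the components of $V_0,V_1$ normal to $\Sigma$. We have $N_0+aN_1=0$ for almost every $t\in I'$, and hence $N_0\wedge N_1\equiv0$ on $\Sigma$. If $N_1\equiv0$, then $N_0\equiv0$, and we set $a_*=1$. Otherwise $N_1(q(t))\neq0$ for almost every $t\in I'$. Near almost every such point, $a_*=-\langle N_0,N_1\rangle/\|N_1\|^2$ is analytic and nonzero. In either case, $V_0+a_*V_1$ is tangent to $\Sigma$ near a point of the path. Its integral curve is a thin arc of the kind excluded by Lemma~\ref{lem:generic}(ii).
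\end{proof}

\subsection{Large initial errors}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose radii $R_0<R_1<R_2<R_3$, smaller than that of $\Omega$, such that $\|\xi\|\leq R_0$ on $B$ and $\|\hat\xi\|\leq R_0$ on $K$.

\emph{Step 1: preparing the coordinates.} Take $T$ from Lemma~\ref{lem:local}. On a large ball, approximate it in $C^1$ by a polynomial that satisfies the conclusion of Lemma~\ref{lem:generic}(i). Glue the polynomial to $T$ by a cutoff outside the region of interest. If the approximation is close, the result is a change of kernel coordinates. Its gain $L_T$ has changed little, so goodness persists by Lemma~\ref{lem:robust}.

From now on we use these coordinates, with $\Omega$ replaced by the open ball of radius $R_3$. If their size is small, the guesses and the true states have kernel coordinates of norm less than $R_1$. Assumption~\ref{ass:main} still holds, the field is analytic where section~\ref{sec:blind} requires it, and $p$ itself is good on some domain.

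Property~\eqref{eq:Z} holds as well. Suppose that a solution of the kernel ODE has $g\equiv0$ and $E\neq0$. If $y$ is constant, then $e\equiv0$, contrary to (A1). Otherwise, view the solution in the old coordinates. It is analytic and lies in some thin stratum for a set of times of positive measure, hence for an interval. By~\eqref{eq:gain} it satisfies the equation excluded in Lemma~\ref{lem:generic}(i).

\emph{Step 2: a virtual estimator near the truth.} Let $\cB=K\times\{\|\xi\|\leq R_1\}$ and $\cO=K\times\Omega$. Consider
\begin{equation}\label{eq:ideal}
\dot\xi=p+\chi_r\,d,\qquad\chi_r=\chi(\|g\|/r)\,\chi(\|e\|/r),
\end{equation}
with $d$ as in~\eqref{eq:slide}, $\Lambda>0$, and $\|P\|\leq1$ on $\cO$.

Since $p$ is good on some domain, the propagator $U(t)$ of $\dot E=p_\xi(x(t))E$ decays uniformly at a rate greater than some $\mu>\lambda$. Define $V(x,E)=\int_0^\infty\exp(2\mu t)\|U(t)E\|^2dt$. This quadratic form is uniformly equivalent to $\|E\|^2$. Along~\eqref{eq:ideal},
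\[
\dot V\leq-2\mu V-\|E\|^2+C\|E\|^3-2\Lambda\chi_rV ,
\]
with $C$ independent of $\Lambda$, $P$ and $r$. So there is $\rho>0$, also independent of them, such that a solution with $\|E\|\leq\rho$ at some time stays in $\cB$ afterwards and decays at rate $\mu$.

\emph{Step 3: reaching that neighborhood.} Choose $\Lambda$ so large that, for all $\|P\|\leq1$, every solution of $\dot\xi=p+d$ starting in $\cB$ stays in $\cB$ and has $\|E(1)\|\leq\rho/2$. This is possible because $-\Lambda E$ dominates the other terms in $\dot E$ and points strictly inward on $\|\xi\|=R_1$. Then choose $P$ as in Lemma~\ref{lem:generic}(ii).

We claim that, for small $r$, every solution of~\eqref{eq:ideal} starting in $\cB$ reaches $\|E\|\leq\rho$ by time $1$, and does so before $\|\xi\|$ reaches $R_2$. If not, there are $r_j\to0$ and solutions on $[0,t_j]$, $t_j\leq1$, with $\|E\|\geq\rho$ and $\|\xi\|\leq R_2$ throughout, and with either $t_j=1$ or $\|\xi(t_j)\|=R_2$. These paths are uniformly Lipschitz. Along a subsequence, the times and the paths converge, and the factors $\chi_{r_j}$ converge weak-$*$ to some $a(t)\in[0,1]$.

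The limit solves~\eqref{eq:slide}, and $a=1$ at almost every time at which it is outside $\cN$. By Lemma~\ref{lem:noslide}, $a=1$ almost everywhere. This contradicts the choice of $\Lambda$ and proves the claim. Together with Step 2, it shows that~\eqref{eq:ideal} is good on $(\cB,\cO)$ for some $r>0$.

\emph{Step 4: realization.} By (A1) and analyticity, the derivatives of $y$ separate the points of $K$. By the Stone--Weierstrass theorem, $x$ is a uniform limit on $K$ of polynomials $\Theta(Y_l)$. Replace $d(x,\xi)$ in~\eqref{eq:ideal} by $d(\Theta(Y_l),\xi)$. The change is uniformly small and is supported where $\|e\|\geq r$, so goodness persists. The new estimator satisfies the hypotheses of Theorem~\ref{thm:realize}. Composing the resulting coordinates with those of Step 1 completes the proof.
\end{proof}

\begin{rem}
The theorem tolerates sufficiently small bounded measurable noise. Equation~\eqref{eq:new} is smooth in $y$, so noise of amplitude $\sigma$ changes its solution by $O(\sigma)$ over a fixed time window. Iterating over windows as in Lemma~\ref{lem:robust} adds a term $C\sigma$ to the error bound. The constant and the admissible amplitude depend on $T$.
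\end{rem}

\section{The number of sensors}\label{sec:sensors}
\subsection{Two sensors are generically enough}
Let $\mathcal D\subset\RR^m$ be a closed ball. We give vector fields on $\mathcal D$ the $C^\infty$ topology. Polynomial fields are dense in it, so an open dense set meets the analytic fields in a relatively open dense set.

\begin{thm}\label{thm:generic}
For $1\leq n<m$, there is an open dense set of vector fields on $\mathcal D$ whose analytic members satisfy (A1)--(A3) for all $K$ and $\Omega$ with $\{y:(y,\hat\xi)\in K\}\times\Omega\subset\mathcal D$. If $n\geq2$ and $m-n\geq2$, the same is true with (A4) included, so Theorem~\ref{thm:main} applies.
\end{thm}
\begin{proof}
Conditions (A1) and (A2) hold if $x\mapsto(y_1,\dot y_1,\dots,y_1^{(2m)})$ embeds $\mathcal D$, and this is an open condition. For density we use the following result (\cite[Theorem 3]{T}; see also~\cite{GK}). On a compact $m$-manifold, for a dense set of smooth pairs of a vector field and a scalar function, the function and its first $2m$ derivatives along the flow define an embedding.

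Extend $(F,y_1)$ smoothly to a sphere containing a slightly larger ball, and take such a pair $(F',h)$ close to it. Replacing the coordinate $y_1$ by $h$ is a diffeomorphism close to the identity on that ball. It turns $F'$ into a field close to $F$ with the required property.

Condition (A3) holds if all zeros of $F$ in $\mathcal D$ are nondegenerate. This is open, and it is dense by Sard's theorem.

Now let $n,k\geq2$, and suppose that a level set of $g(y,\cdot)$ contains a hypersurface. Write it locally as a graph over a coordinate hyperplane. It then contains a curve $t\mapsto\xi+t\mathbf e_i+z(t)\mathbf e_j$, with $i\neq j$ and $z(0)=0$, where $\mathbf e_i,\mathbf e_j$ are coordinate vectors. Put $\nu=m+1$. The derivatives of $g_1$ and $g_2$ of orders $1,\dots,\nu$ vanish along this curve.

For each $\nu$-jet of $z$, these are $2\nu$ independent linear conditions on the $\nu$-jet of $g$. The jet of $z$ has $\nu$ parameters. So the jets of $g$ that admit such a curve form a semialgebraic set of codimension at least $\nu>m$, and its closure has the same codimension. By Thom's jet transversality theorem~\cite{GG}, the fields whose jets avoid this closure on $\mathcal D$ form a dense set, which is open by compactness. They satisfy (A4).
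\end{proof}

\subsection{One sensor is not}
\begin{thm}\label{thm:one}
Let $n=1$ and $m\geq2$, and let $K$ be the closed ball of radius $4$ in $\RR^m$. There is a nonempty $C^1$-open set of smooth vector fields with the following properties. The set $K$ is forward invariant. For a nonempty open set of true states, every guess $\|\xi(0)\|\leq1/2$, and every change of kernel coordinates, the error of DAS-DEIM exceeds $1$ at all times.
\end{thm}
\begin{proof}
Take a smooth field that equals $(\|\xi\|^2-1,\,-\xi)$ near $\{0\}\times\{\|\xi\|\leq2\}$, equals $x_0-x$ near $x_0=(0,3\mathbf e_1)$, and points strictly inward on $\partial K$. Let $F$ be sufficiently $C^1$-close to it on $K$. Then $K$ is forward invariant and $F$ has a sink near $x_0$. For true states close to the sink, $y$, $\dot y$ and $\ddot y$ remain small, and $\|\hat\xi\|>5/2$.

Consider a solution of~\eqref{eq:gain} with $\|\xi(0)\|\leq1/2$. While $\|\xi\|\leq2$, the innovation $e$ is close to $1-\|\xi\|^2$. Hence $e(0)>0$, and $\|\xi\|<3/2$ for as long as $e\geq0$. At a first zero of $e$ we would have $\dot e\leq0$. But there $\|\xi\|$ is close to $1$, and $\dot\xi=p$ whatever $L_T$ is. So
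\[
\dot e=\ddot y-g_y\dot y-g_\xi\,p
\]
is close to $2$, a contradiction. Thus $\|\xi\|<3/2$ at all times.
\end{proof}

By Theorem~\ref{thm:generic}, this open set contains polynomial systems that satisfy (A1)--(A3). Their single sensor determines the state, yet no choice of kernel coordinates lets DAS-DEIM recover it from every guess. This is compatible with the successful one-sensor experiments in~\cite{F}, which concern particular systems.

\section{Conclusions}\label{sec:conc}
For generic analytic dynamics on the span of the modes, with at least two sensors and two unobserved coordinates, a failure of DAS-DEIM can be repaired by changing the kernel coordinates. On prescribed compact sets of true states and guesses, the kernel ODE then converges at any chosen exponential rate. It keeps its dimension $m-n$ and still uses no derivatives of the data. With one sensor, the corresponding statement is false on an open set of systems.

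The coordinates constructed here oscillate on many scales, and we do not propose them as a numerical method. What the theorem shows is that a search for convergent coordinates has a solution under Assumption~\ref{ass:main}. How small their derivatives, and hence the sensitivity to noise, can be made remains open. So do the characterization of the one-sensor systems that admit such coordinates and the treatment of trajectories that lie only near the span of the modes.

\end{document}
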